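# On the maximal domains of pseudoconvexity of sums of linear ratios: universality and complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which bounded sets occur, up to a cubical factor, as maximal domains of pseudoconvexity of a sum of arbitrarily many linear ratios. For two ratios these domains are known to be polyhedra, at most two for each function. Given a bounded open convex set $C$, we prove that its product with an open cube of suitable dimension is a maximal domain of some sum of linear ratios if and only if $C$ is a maximal open convex subset of a compact semialgebraic set. In particular, every bounded open convex semialgebraic set occurs in this way.

The construction also settles the complexity of recognizing pseudoconvexity. When the number of ratios is part of the input, pseudoconvexity on the whole region where the denominators are positive is $\forall\mathbb R$-complete, and pseudoconvexity on some open set is $\exists\mathbb R$-complete. On the relative interior of a given polytope, the problem is coNP-complete for each fixed number $k\ge3$ of ratios. The maximal domains of pseudolinearity, on the contrary, remain polyhedral for every $k$.

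**KeyWords** fractional programming, pseudoconvexity, semialgebraic sets, existential theory of the reals.

**2020 Mathematics Subject Classification** 26B25, 90C32, 90C60, 14P10.

## 1 Introduction

Sums of linear ratios appear as objective functions when several rates or efficiencies have to be aggregated, for instance in transportation and in finance (see [24]). A single ratio can be minimized over a polytope by linear programming. With two ratios, a local minimum need not be global and the problem becomes NP-hard [17] (see also [12]). It is therefore useful to know the largest convex regions on which the objective is pseudoconvex: when the feasible polytope lies in such a region, every Kuhn–Tucker point is optimal.

For quadratic functions these regions have long been known [11, 16]. The generalized convexity of sums of ratios was studied by Bykadorov [5] and, for two ratios, by Cambini, Martein and Schaible [8]. The case of two ratios was completed by Cambini and Martein [6]. They gave linear-algebraic tests for pseudoconvexity on some open set and on the whole domain, and they listed the maximal domains, which are at most two polyhedra. To our knowledge, neither the possible shapes of the maximal domains nor the complexity of these tests has been determined for an arbitrary number of ratios.

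In this paper we shall answer both questions.

- Up to the product with a cube, sums of linear ratios have exactly the same bounded maximal domains of pseudoconvexity as arbitrary $C^2$ semialgebraic functions. These are the maximal open convex subsets of compact semialgebraic sets (Theorem 2.1). The cube cannot be omitted (Example 7.2).
- For each $d$ there is a single sum of linear ratios such that every bounded open convex subset of $\mathbb R^d$ is, up to a homothety, a section of one of its maximal domains (Theorem 4.3).
- With an unrestricted number of ratios, the two tests above are complete for the existential and the universal theory of the reals, respectively. On a given polytope, recognition passes from polynomial to coNP-complete between two and three ratios (Theorem 5.1).
- The description of pseudolinearity given in [6] does extend to any number of ratios (Theorem 6.1).

Smooth functions are easily approximated by sums of linear ratios, but the first two results and the completeness over the reals require exact identities. The obstacle is that poles along different hyperplanes never cancel. We shall first show that every polynomial is nevertheless the Schur complement of a positive definite block in a matrix whose entries are combinations of inverse squares of affine functions. We shall then place this matrix inside the Hessian of a sum of linear ratios.

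The closest complexity results are the NP-hardness theorems for convexity, pseudoconvexity and quasiconvexity of quartic polynomials [3], for convexity of cubic polynomials on a box [2], and for convexity of signomials [26]. We take from [2, 3] the idea of encoding a matrix in one block of a Hessian and dominating the other blocks by convex terms. Schur complement representations are classical in realization theory (see [13]); here both the form of the entries and the definiteness of the eliminated block are prescribed. The word universality is used by analogy with Mnëv's theorem [18].

## 2 Statement of the problem

Let $u_i,v_i$ be affine functions on $\mathbb R^n$, possibly constant, and let

$$h(x)=\sum_{i=1}^k\frac{u_i(x)}{v_i(x)},\qquad H=\{x\in\mathbb R^n: v_i(x)>0,\ i=1,\dots,k\}\neq\emptyset .$$

We write $Q_n=(-1,1)^n$ and denote the Euclidean norm by $|\cdot|$. Open convex sets are understood to be nonempty.

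A differentiable function $\varphi$ is pseudoconvex on a convex set $S$ when

$$x,x'\in S,\quad \varphi(x')<\varphi(x)\ \Rightarrow\ \nabla\varphi(x)^T(x'-x)<0. \tag{2.1}$$

It is pseudolinear when both $\varphi$ and $-\varphi$ are pseudoconvex. Convexity implies pseudoconvexity, which implies quasiconvexity.

We shall use the standard second order criterion (see [6, 7]). A $C^2$ function $\varphi$ is pseudoconvex on an open convex set $S$ if and only if every $x\in S$ satisfies

$$w^T\nabla\varphi(x)=0\ \Rightarrow\ w^T\nabla^2\varphi(x)w\ge0, \tag{2.2}$$

$$\nabla\varphi(x)=0\ \Rightarrow\ x\text{ is a local minimum point.} \tag{2.3}$$

If (2.2) fails at $x$, the restriction of $\varphi$ to some line has a strict local maximum at $x$. Hence (2.2) is also necessary for quasiconvexity.

A *domain of pseudoconvexity* of $\varphi$ is an open convex subset of its domain of definition ($H$ in the case of $h$) on which $\varphi$ is pseudoconvex. It is *maximal* if no other such domain contains it. By Zorn's lemma, every domain lies in a maximal one.

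Let $\Omega(\varphi)$ be the set of points satisfying (2.2) and (2.3). The domains of pseudoconvexity are exactly its open convex subsets. Recall that a set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities, and that a function is semialgebraic if its graph is. By the Tarski–Seidenberg theorem [4], $\Omega(\varphi)$ is semialgebraic whenever $\varphi$ is.

The next example shows that polyhedrality is lost with three ratios. It belongs to the theory of separable quasiconvex functions [9, 10].

**Example 2.1** Let

$$\varphi(x_1,x_2,t)=\frac1{t+x_1}+\frac1{t+x_2}-\frac1t .$$

The gradient never vanishes. In the coordinates $a=t+x_1$, $b=t+x_2$, $t$, the vectors orthogonal to it are $(a^2\lambda,\ b^2\mu,\ t^2(\lambda+\mu))$, with $\lambda,\mu\in\mathbb R$. On these vectors the Hessian form equals $2(x_1\lambda^2+x_2\mu^2-2t\lambda\mu)$. Therefore

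$$\Omega(\varphi)=\{t>0,\ x_1>0,\ x_1x_2\ge t^2\},$$

and the only maximal domain is the interior of this convex cone.

Our main result, proved in Section 4, is the following.

**Theorem 2.1** *For a bounded open convex set $C\subset\mathbb R^n$, the following conditions are equivalent:*

*i) for some $m\ge0$, $C\times Q_m$ is a maximal domain of pseudoconvexity of a sum of linear ratios;*

*ii) for some $m\ge0$, $C\times Q_m$ is a maximal domain of pseudoconvexity of a $C^2$ semialgebraic function defined on an open set;*

*iii) $C$ is a maximal open convex subset of a compact semialgebraic set.*

*In particular, they hold whenever $C$ is semialgebraic.*

The number of ratios and the dimension $m$ depend on $C$. All our results have pseudoconcave counterparts, obtained by changing the sign of the function.

## 3 Polynomials and inverse squares of affine functions

Let $\mathcal F_n$ be the linear space spanned by the functions $1/v^2$, where $v$ is affine on $\mathbb R^n$ and has no zero in $\overline Q_n$. This space contains the constants. Its elements will appear in Section 4 as second derivatives of sums of linear ratios.

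We begin with one variable. Call a real polynomial $U$ of degree at least two *admissible* if

- all the zeros of $U'$ are real, simple and outside $[-1,1]$;
- $U''<0$ on $[-1,1]$.

For any polynomial $U$ of degree $d\ge2$, let $W$ be the quotient in the Euclidean division of $U^2$ by $U'$, and set

$$\Lambda U=2U-W'.$$

The operator $\Lambda$ commutes with translations of the variable and with multiplication by nonzero constants. Moreover, $\Lambda U$ has degree $d$, and its leading coefficient is $(d-1)/d$ times that of $U$.

**Lemma 3.1** *Let $U$ be admissible and let $c=-U''/(U')^2$. Then $c>0$ on $[-1,1]$, and the quadratic form in $(y_0,y_1)$*

$$(\Lambda U)\,y_0^2+c\,(y_1+Uy_0)^2$$

*has all its coefficients in $\mathcal F_1$.*

*Proof* The positivity of $c$ is immediate. Suppose that a rational function has only simple real poles, all outside $[-1,1]$, and that its polynomial part has degree at most one. By partial fractions, its derivative belongs to $\mathcal F_1$. This applies to $1/U'$, $U/U'$ and $U^2/U'-W$, and we have

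$$\Big(\frac1{U'}\Big)'=c,\qquad \Big(\frac U{U'}\Big)'=1+cU,\qquad \Big(\frac{U^2}{U'}-W\Big)'=\Lambda U+cU^2 .$$

Thus the coefficients $c$, $2cU$ and $\Lambda U+cU^2$ belong to $\mathcal F_1$. □

The forms of Lemma 3.1 can be added, but subtracting one would destroy the positivity of $c$. The next lemma shows that addition is enough.

**Lemma 3.2** *Every real polynomial $f$ in one variable can be written as*

$$f=\gamma+\Lambda U_1+\dots+\Lambda U_r, \tag{3.1}$$

*with $\gamma$ constant and $U_1,\dots,U_r$ admissible. If $f$ has rational coefficients, then $\gamma$, the coefficients of the $U_j$ and the zeros of the $U_j'$ can be taken rational.*

*Proof* The polynomials of the form (3.1) constitute a convex cone $\mathcal K$ containing all constants. We first prove that $t^2\in\mathcal K$.

Let $V_a(s)=s^4-2a^2s^2$. Then $V_a'=4s(s^2-a^2)$, $V_a''=4(3s^2-a^2)$, and

$$\frac{4V_a^2}{V_a'}=s^5-3a^2s^3+a^4s+\frac{a^6s}{s^2-a^2}.$$

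Hence $4\Lambda V_a=3s^4-7a^2s^2-a^4$, so that

$$2(\Lambda V_a)(t+\tau)+2(\Lambda V_a)(t-\tau)=3t^4+(18\tau^2-7a^2)t^2+\text{constant}. \tag{3.2}$$

The polynomials $V_6(t\pm2)$ are admissible, because $1\le|t\pm2|\le3$ on $[-1,1]$ and $3\cdot3^2<6^2$. The polynomials $-V_{50}(t\pm30)$ are admissible, because $29\le|t\pm30|\le31$ on $[-1,1]$ and $3\cdot29^2>50^2$. By (3.2),

$$3t^4-180t^2\in\mathcal K,\qquad -3t^4+1300t^2\in\mathcal K .$$

Adding these polynomials, we get $t^2\in\mathcal K$.

The polynomials $U=-(t\pm2)^2$ are admissible and satisfy $\Lambda U=U/2$. Thus $-t^2\pm4t\in\mathcal K$. Together with $t^2$ and the constants, they generate as a cone all the polynomials of degree at most two.

Let now $d\ge3$ and consider

$$\prod_{i=2}^{d}(i-t)\qquad\text{and}\qquad (t+5)\prod_{i=2}^{d-1}(i-t).$$

Both products are positive and have negative derivative on $[-1,1]$. For the second one, note that this is true of $(t+5)(2-t)$ and of each remaining factor. Their primitives are therefore admissible polynomials of degree $d$, with leading coefficients of opposite signs. Consequently, the degree of any polynomial of degree $d$ can be lowered by subtracting an element of $\mathcal K$, and (3.1) follows by induction.

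When $f$ is rational, all the steps use only rational numbers. □

We can now pass to several variables.

**Theorem 3.1** *For every polynomial $p$ on $\mathbb R^n$ there is a symmetric matrix $M_p(x)$, with entries in $\mathcal F_n$, which is congruent to*

$$\operatorname{diag}(p(x),1,\dots,1)$$

*at every $x\in\overline Q_n$. For rational polynomials of bounded degree, $M_p$ can be computed in polynomial time, with rational data.*

*Proof* Apply to each nonconstant monomial of $p$ the polarization identity

$$x_{i_1}\cdots x_{i_d}=\frac{d^d}{2^d\,d!}\sum_{\varepsilon\in\{-1,1\}^d}\varepsilon_1\cdots\varepsilon_d\Big(\frac{\varepsilon_1x_{i_1}+\dots+\varepsilon_dx_{i_d}}d\Big)^d,$$

and then apply Lemma 3.2 to $t^d$ and $-t^d$. We obtain

$$p(x)=\gamma+\sum_{j=1}^r(\Lambda U_j)(\ell_j(x)),$$

where the $U_j$ are admissible and the linear forms $\ell_j$ map $\overline Q_n$ into $[-1,1]$. Put $c_j=-U_j''/(U_j')^2$, and let $M_p(x)$ be the matrix of the quadratic form

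$$p(x)y_0^2+\sum_{j=1}^r c_j(\ell_j(x))\,\big(y_j+U_j(\ell_j(x))\,y_0\big)^2 .$$

By Lemma 3.1, its entries belong to $\mathcal F_n$ and the factors $c_j(\ell_j(x))$ are positive. This gives the congruence.

For bounded degree, only finitely many fixed decompositions (3.1) are needed, and each monomial produces a bounded number of terms. □

## 4 Maximal domains of pseudoconvexity

The following theorem turns polynomial inequalities into second order properties of sums of linear ratios. The control is valid up to the poles.

**Theorem 4.1** *Let $p_1,\dots,p_r$ be polynomials on $\mathbb R^n$. There exist $m$ and two sums of linear ratios $h_+(x,y)$, $h_-(x,y)$, both with $H=Q_n\times Q_m$, such that the following statements hold for every $x\in Q_n$:*

*i) if $p_i(x)\ge0$ for all $i$, then $\nabla^2h_+(x,y)$ is positive semidefinite for all $y\in Q_m$;*

*ii) if $p_i(x)<0$ for some $i$, then $h_+$ violates (2.2) at $(x,0)$;*

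*iii) if $p_i(x)>0$ for all $i$, then $\nabla^2h_-(x,0)$ is positive definite;*

*iv) if $p_i(x)\le0$ for some $i$, then $h_-$ violates (2.2) at $(x,y)$ for all $y\in Q_m\setminus\{0\}$.*

*For rational polynomials of bounded degree, $h_+$ and $h_-$ can be computed in polynomial time, with rational data.*

*Proof* Let $M(x)$ be the block diagonal matrix containing two copies of each $M_{p_i}(x)$, and let $m$ be its order. The form $y^TM(x)y$ is a finite sum of terms $\gamma\,y_iy_j/v(x)^2$. After rescaling $v$ and $\gamma$, we may assume that $v\ge2$ on $\overline Q_n$. Replace each such term by

$$\frac\gamma2\left(\frac{y_i}{v(x)-y_j}-\frac{y_i}{v(x)+y_j}\right)=\frac{\gamma\,y_iy_j}{v(x)^2-y_j^2},$$

and call the resulting sum $G(x,y)$. It is a sum of linear ratios whose denominators are at least $1$ on $\overline Q_{n+m}$. Furthermore,

$$G(x,-y)=G(x,y),\qquad G(x,0)=0,\qquad G_{yy}(x,0)=2M(x).$$

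Thus $G_{xy}$ vanishes at $y=0$, and $G_{yy}-2M$ vanishes there together with its first derivatives in $y$. By Taylor's formula there is $L>0$ such that, on $\overline Q_{n+m}$ and in the operator norm,

$$\|G_{xx}\|\le L,\qquad \|G_{xy}\|\le L|y|,\qquad \|G_{yy}-2M(x)\|\le L|y|^2. \tag{4.1}$$

One may take for $L$ the product of $(n+m)^2$ and a bound on the partial derivatives of $G$ of order at most four. Since the denominators are at least $1$, such a bound is computable in polynomial time.

We next construct a convex term which dominates these errors and has zero Hessian at $y=0$. For $|t|<1$ let

$$\beta(t)=\frac1{1-t}+\frac1{1+t},\qquad \psi(t)=\beta(t)-4\beta(t/2)=2\sum_{j\ge0}(1-4^{1-j})t^{2j}.$$

We have $\beta''\ge4$, $\psi''(0)=0$ and $\psi''(t)\ge18t^2$. The sum of linear ratios

$$\Psi(y)=\sum_{i,j=1}^m\left[\psi\Big(\frac{y_i+y_j}2\Big)+\psi\Big(\frac{y_i-y_j}2\Big)\right]$$

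is even and has zero Hessian at the origin. For $y\in Q_m$ and $\eta\in\mathbb R^m$,

$$\begin{aligned}\eta^T\nabla^2\Psi(y)\eta&\ge\sum_{i,j}\big[(y_i+y_j)^2(\eta_i+\eta_j)^2+(y_i-y_j)^2(\eta_i-\eta_j)^2\big]\\ &=2\sum_{i,j}(y_i^2+y_j^2)(\eta_i^2+\eta_j^2)+8(y^T\eta)^2\ \ge\ 4|y|^2|\eta|^2 .\end{aligned} \tag{4.2}$$

Define

$$h_\pm(x,y)=G(x,y)+L\sum_{i=1}^n\beta(x_i)\pm L\Psi(y).$$

All the denominators are positive on $Q_{n+m}$, and they include $1\pm x_i$ and $1\pm y_j$. Hence $H=Q_{n+m}$. At a point $(x,0)$ the gradient of $h_\pm$ with respect to $y$ vanishes, and

$$\nabla^2h_\pm(x,0)=\begin{pmatrix}L\operatorname{diag}(\beta''(x_i))&0\\0&2M(x)\end{pmatrix}. \tag{4.3}$$

*i)* By Theorem 3.1, $M(x)$ is positive semidefinite. By (4.1) and (4.2), the Hessian form of $h_+$ at $(x,y)$ in a direction $(\xi,\eta)$ is at least

$$2\eta^TM(x)\eta+3L|\xi|^2-2L|\xi|\,|y|\,|\eta|+3L|y|^2|\eta|^2\ \ge\ 0 .$$

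*ii)* There is $\eta$ with $\eta^TM(x)\eta<0$. The direction $(0,\eta)$ is orthogonal to the gradient at $(x,0)$, and (4.3) shows that it violates (2.2).

*iii)* Here $M(x)$ is positive definite, and the claim follows from (4.3).

*iv)* Since $M_{p_i}$ occurs twice in $M$, there is a two-dimensional subspace on which $\eta^TM(x)\eta\le0$. It contains a vector $\eta\ne0$ such that $(0,\eta)$ is orthogonal to $\nabla h_-(x,y)$. By (4.1) and (4.2), the Hessian form in this direction is at most $-3L|y|^2|\eta|^2<0$. □

We now treat an arbitrary compact semialgebraic set. The use of extra variables to merge several inequalities into one goes back to Motzkin [19].

**Theorem 4.2** *Let $X$ be a compact semialgebraic subset of $\rho Q_n$, $\rho>0$. There is a sum of linear ratios $h$, with $H=\rho Q_n\times Q_m$ for some $m$, such that for every open convex set $C\subseteq\rho Q_n$:*

*i) $h$ is convex on $C\times Q_m$ if $C\subseteq X$, and it is not quasiconvex on $C\times Q_m$ otherwise;*

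*ii) $C\times Q_m$ is a maximal domain of pseudoconvexity of $h$ if and only if $C$ is a maximal open convex subset of $X$.*

*Proof* By rescaling $x$ we may assume that $\rho=1$. The finiteness theorem [4, Theorem 2.7.2] states that an open semialgebraic set is a finite union of sets defined by finitely many strict polynomial inequalities. Repeating inequalities if necessary, we can write

$$\mathbb R^n\setminus X=\bigcup_{i=1}^r\{x: f_{i1}(x)>0,\dots,f_{is}(x)>0\},$$

where the polynomials are scaled so that $|f_{ij}|\le1/4$ on $\overline Q_n$. Set

$$p_i(x,z)=\sum_{j=1}^s\big(f_{ij}(x)-z_j^2\big)^2-\prod_{j=1}^sz_j^4 .$$

Let $x\in X$ and $z\in Q_s$. For each $i$ there is $j$ with $f_{ij}(x)\le0$. The corresponding square is at least $z_j^4$, so that $p_i(x,z)\ge0$.

Let instead $x\in Q_n\setminus X$. For some $i$ all the $f_{ij}(x)$ are positive, and the choice $z_j=\sqrt{f_{ij}(x)}\in(0,1/2]$ gives $p_i(x,z)<0$.

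Let $h$ be the function $h_+$ which Theorem 4.1 associates with $p_1,\dots,p_r$. Denote by $w=(z,y)\in Q_m$ all its variables other than $x$. We have shown that:

a) $\nabla^2h$ is positive semidefinite on $X\times Q_m$;

b) for each $x\in Q_n\setminus X$ there is $w\in[-\frac12,\frac12]^m$ such that (2.2) fails at $(x,w)$.

These facts give i). The necessity in ii) follows from i).

For the sufficiency, let $C$ be maximal in $X$. Let $S$ be an open convex set such that $C\times Q_m\subseteq S\subseteq H$ and (2.2) holds throughout $S$. Let $C'$ be the projection of $S$ on the $x$-space.

Take $x\in C$, $(x',w')\in S$ and $w\in[-\frac12,\frac12]^m$. The point $w''=(4w-w')/3$ belongs to $Q_m$, and so

$$\big(\tfrac34x+\tfrac14x',\ w\big)=\tfrac34(x,w'')+\tfrac14(x',w')\in S .$$

By b), the open convex set $\frac34C+\frac14C'$ is contained in $X$. It contains $C$, hence it equals $C$. Since $C$ and $C'$ are bounded, their support functions must coincide. Both sets are open and convex, so $C'=C$ and $S=C\times Q_m$. □

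**Remark 4.1** The proof of maximality uses only (2.2). The same sets $C\times Q_m$ are therefore maximal for convexity and for quasiconvexity. They are also maximal among the open convex sets in which local minima over every polytope are global. Indeed, a failure of (2.2) yields a segment whose endpoints are local minima with different values. The function $h$ may have further maximal domains which are not products, and we do not describe them.

*Proof of Theorem 2.1* The implication i) ⇒ ii) is trivial, and iii) ⇒ i) follows from Theorem 4.2.

Assume that ii) holds for a function $\varphi$. The set

$$A=\{x\in\mathbb R^n:\ \{x\}\times Q_m\not\subseteq\Omega(\varphi)\}$$

is semialgebraic, and $C$ is maximal among the open convex sets disjoint from $A$. Choose an open ball $B_0\subseteq C$ and a closed ball $B_1\supseteq C$, and put

$$O=\{a+t(a-b):\ a\in A,\ b\in B_0,\ t>0\}.$$

This set is open and semialgebraic, and its closure contains $A$. It is disjoint from $C$, because $a+t(a-b)\in C$ would imply $a\in C$.

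Hence $X=B_1\setminus O$ is a compact semialgebraic set containing $C$. Every open subset of $X$ misses $\overline O$, and therefore misses $A$. Thus $C$ is a maximal open convex subset of $X$, and iii) holds.

Finally, if $C$ is semialgebraic, iii) holds with $X=\overline C$. □

Scheiderer [25] proved that there are compact convex semialgebraic sets which are not projections of solution sets of linear matrix inequalities. Applying Theorem 2.1 to the interior of such a set in its affine hull, we obtain the following corollary.

**Corollary 4.1** *There is a sum of linear ratios with a bounded semialgebraic maximal domain of pseudoconvexity whose closure is not the projection of the solution set of any linear matrix inequality.*

The next theorem shows that maximal domains need not be semialgebraic at all, and that one function suffices to produce all convex shapes of a given dimension. Infinite-dimensional families of maximal convex subsets of a fixed region also occur in the theory of quadratic-free sets [20].

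**Theorem 4.3** *For every $d\ge1$ there is a sum of linear ratios $h(x,t,w)$, with $x\in\mathbb R^d$, $t\in\mathbb R$, $w\in\mathbb R^m$, having the following property. For each open convex subset $K$ of the unit ball of $\mathbb R^d$ with $0\in K$, there is a maximal domain of pseudoconvexity $S$ of $h$ such that*

$$K=\{x:(x,1,0)\in S\}.$$

*Proof* Apply Theorem 4.2 to

$$X=\{(x,t):\ |t|\le2,\ |x|\le1+|t|\}.$$

Let $\sigma$ be the support function of $K$, so that $0<\sigma(\theta)\le1$ for every unit vector $\theta$. Define

$$C=\{(x,t):\ |t|<2,\ \ \theta^Tx<1-t+t\sigma(\theta)\text{ for all unit vectors }\theta\}.$$

This is an open convex subset of $X$. Its section at $t=0$ is the open unit ball, and its section at $t=1$ is $K$. Its closure is defined by the corresponding weak inequalities. It remains to prove that $C$ is maximal in $X$.

Call a unit vector $\theta$ *good* if there are $a\in\overline K$ and $R>0$ such that $K$ lies in the closed ball with centre $a-R\theta$ and radius $R$. Good vectors are dense in the sphere. Indeed, given a unit vector $\theta_0$, let $a$ be a point of $\overline K$ farthest from $-\tau\theta_0$. The direction of $a+\tau\theta_0$ is good, and it tends to $\theta_0$ as $\tau\to\infty$.

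If $\theta$ is good, then for every unit vector $\theta'$

$$0\le\sigma(\theta')-\theta'^Ta\le R(1-\theta'^T\theta).$$

In particular, $\sigma(\theta)=\theta^Ta$. Consider the points $z(t)=((1-t)\theta+ta,\ t)$. At $z(t)$, the slack in the inequality indexed by $\theta'$ is

$$(1-t)(1-\theta'^T\theta)+t\big(\sigma(\theta')-\theta'^Ta\big)\ \ge\ (1-t-R|t|)(1-\theta'^T\theta).$$

Thus $z(t)\in\overline C$ for all sufficiently small $|t|$.

Let $C'$ be an open convex set with $C\subseteq C'\subseteq X$. The point $z(0)=(\theta,0)$ lies in $\overline C$ and on the boundary of $X$. Hence there is an affine function $\ell$ which is positive on $C'$ and zero at $z(0)$.

Since $C'$ contains the open unit ball at $t=0$, we have, up to a positive factor, $\ell(x,t)=1-\theta^Tx+\mu t$. The inequality $\ell(z(t))\ge0$ for small $t$ of both signs forces $\mu=\sigma(\theta)-1$.

So $C'$ satisfies the inequality indexed by every good $\theta$. By density, $C'\subseteq\overline C$, and therefore $C'=C$. □

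## 5 Recognition of pseudoconvexity

In this section all data are rational and we work in the Turing model. We consider three problems.

- **(P1)** Is $h$ pseudoconvex on $H$?
- **(P2)** Is $h$ pseudoconvex on some open convex subset of $H$?
- **(P3)** Given linear inequalities defining a polytope $P$ whose relative interior $\operatorname{ri}P$ lies in $H$, is $h$ pseudoconvex on $\operatorname{ri}P$?

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to deciding an existential sentence over the real field, and $\forall\mathbb R$ consists of their complements. One has $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$ (see [23]).

The following lemma is a standard consequence of repeated squaring (compare [23]). We include a proof of the form we need.

**Lemma 5.1** *It is $\exists\mathbb R$-hard to decide whether a rational polynomial of degree at most four takes a negative value on $Q_n$.*

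*Proof* By [1], it is $\exists\mathbb R$-hard to decide whether a system of equations of the forms $x_i=1$, $x_i+x_j=x_l$, $x_ix_j=1$ has a solution in $[\frac12,2]^n$. Let $f$ be the sum of the squares of the residuals. By the lower bound of [14] on nonzero minima of integer polynomials, one can compute an integer $N$, polynomially bounded in the size of the system, such that the minimum of $f$ on this box is either zero or greater than $2^{-2^N}$.

Put $z_0=1/4$ and, for $z\in[-\frac12,\frac12]^N$, let

$$g(z)=\sum_{j=0}^{N-1}(z_{j+1}-z_j^2)^2-z_N^4 .$$

The choice $z_{j+1}=z_j^2$ shows that $\min g<0$.

Suppose that $g(z)<0$ and let $e=|z_N|\le1/2$. Then $|z_{j+1}-z_j^2|<e^2$ for all $j$. If $|z_{j+1}|\ge e$, we get $z_j^2>e-e^2\ge e^2$. By downward induction, $|z_j|\ge e$ for all $j$. Consequently $|z_{j+1}|\le2z_j^2$, and $2e\le(2z_0)^{2^N}=2^{-2^N}$.

It follows that $-2^{-2^N}\le\min g<0$. So $f(x)+g(z)$ takes a negative value on the product of the two boxes if and only if the system is solvable. By continuity we may replace this product by its interior, which an affine change of variables maps onto $Q_{n+N}$. □

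**Theorem 5.1** *The complexity of the three problems is as follows, where P denotes polynomial time.*

| | $k\le2$ | fixed $k\ge3$ | $k$ part of the input |
|---|---|---|---|
| (P1) | P | P | $\forall\mathbb R$-complete |
| (P2) | P | P | $\exists\mathbb R$-complete |
| (P3) | P | coNP-complete | $\forall\mathbb R$-complete |

*The hardness results in the last column hold even when $H$ is a cube. They remain true if pseudoconvexity is replaced by convexity or by quasiconvexity.*

*Proof*

• *Hardness when $k$ is part of the input.* Let $p$ be as in Lemma 5.1. By Theorem 4.1, the function $h_+$ associated with $p$ is convex on $H$ if $p\ge0$ on $Q_n$, and it is not quasiconvex on $H$ otherwise. This proves the hardness of (P1), and of (P3) with $P=\overline H$.

The function $h_-$ associated with $-p$ is convex on some ball if $p$ takes a negative value on $Q_n$. Otherwise it violates (2.2) on a dense subset of $H$, so it is not quasiconvex on any open convex set. This proves the hardness of (P2).

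• *Membership when $k$ is part of the input.* The set $\operatorname{ri}P$ can be described in polynomial time by linear equations and strict inequalities. After introducing variables for the reciprocals of the denominators, the negation of (2.1) is an existential sentence of polynomial length. So (P1) and (P3) belong to $\forall\mathbb R$.

For (P2), let $g=\nabla h$, $J=|g|^2I-gg^T$ and $Z=J(\nabla^2h)J$. At a noncritical point, (2.2) says that $Z$ is positive semidefinite. Either $h$ is constant, or its noncritical points are dense in $H$. In both cases, the answer to (P2) is affirmative exactly when $Z$ is positive semidefinite on a nonempty open subset of $H$.

Multiply $Z$ by a positive integer and by a fixed power of $\prod v_i$, so that its entries become integer polynomials. Let $e_j$ be the sum of its principal minors of order $j$. Semidefiniteness is equivalent to $e_1,\dots,e_n\ge0$. The answer is therefore affirmative exactly when

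$$\exists x\in H\quad\text{such that, for every } j,\quad e_j(x)>0\ \text{ or }\ e_j\equiv0. \tag{5.1}$$

The $e_j$ have polynomially bounded degrees and coefficient bit lengths. Up to sign they are the coefficients of a characteristic polynomial, so they are computed by arithmetic circuits of polynomial size.

We test $e_j\equiv0$ at one rapidly growing point, as in [15]. Let $\xi_1=2^{2^N}$ and $\xi_{i+1}=\xi_i^{2^N}$, where $2^N$ exceeds the degrees and the coefficient bit lengths. By Kronecker's substitution and Cauchy's bound on roots, $e_j\equiv0$ if and only if $e_j(\xi)=0$. The point $\xi$ is defined by polynomially many squarings. Introducing a variable for each arithmetic operation turns (5.1) into an existential sentence of polynomial length.

• *Upper bounds for fixed $k$.* Write $h=\varphi\circ T$, where $T$ is a rational affine map onto $\mathbb R^r$, $r\le2k$, and $\varphi$ is a sum of $k$ linear ratios. By (2.1), $h$ is pseudoconvex on a convex set $S$ if and only if $\varphi$ is pseudoconvex on $T(S)$. Thus (P1) and (P2) become first order sentences with a bounded number of variables and bounded degrees. Such sentences are decidable in polynomial time [22].

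For (P3), compute a rational point $o\in\operatorname{ri}P$. The points of $T(\operatorname{ri}P)$ are exactly those of the form $\lambda T(o)+(1-\lambda)z$, with $0<\lambda\le1$ and $z\in T(P)$. Each such $z$ lies in the convex hull of the images of at most $r+1$ vertices of $P$. Two lists of $r+1$ vertices therefore certify a violation of (2.1), and checking the certificate is a sentence with a bounded number of variables. Hence (P3) belongs to coNP.

• *Problem (P3) for $k\le2$.* Restrict $h$ to the affine hull of $P$. If it reduces to a single ratio, it is pseudoconvex. Otherwise [6, Theorems 3.3 and 4.1] list at most two maximal domains. They are defined by a bounded number of linear inequalities, which are rational except possibly for $\pm(v_2-\sqrt\tau\,v_1)>0$ with $\tau$ rational.

The rational inequalities are tested by linear programming. For the others, linear programming duality gives the interval of all $s$ such that $\pm(v_2-sv_1)\ge0$ on $P$, and we check whether it contains $\sqrt\tau$.

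• *Hardness of (P3) for $k\ge3$.* Matsui [17] proved that it is NP-hard to compare with a given threshold the minimum of $x_1x_2$ over a polytope $P_0$ on which $x_1,x_2>0$. This minimum is attained at a vertex, so it is a rational number of polynomial size. After adjusting the threshold and rescaling, it is thus coNP-hard to decide whether $x_1x_2\ge1$ on $P_0$.

Adding to $x_1$ and $x_2$ two new variables ranging in $[0,1]$ does not change the minimum. So we may assume that the projection of $P_0$ on the $(x_1,x_2)$-plane has interior points. Let

$$P=\{(tx,t):\ x\in P_0,\ 1\le t\le2\},$$

whose inequalities are obtained by homogenizing those of $P_0$. Take for $h$ the function of Example 2.1, applied to the first two coordinates and the last one. The projection of $\operatorname{ri}P$ on these coordinates is an open convex subset of $\mathbb R^3$. By Example 2.1, $h$ is pseudoconvex on $\operatorname{ri}P$ if and only if $x_1x_2\ge1$ on $P_0$. For $k>3$, add ratios with zero numerator. □

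**Remark 5.1** In [6], pseudoconvexity on $H$ is characterized by the existence of real multipliers satisfying one of a few algebraic systems. Suppose that a characterization of this kind existed for all $k$ and could be written down in polynomial time from the data. Then (P1) would belong to $\exists\mathbb R$, and Theorem 5.1 would give $\exists\mathbb R=\forall\mathbb R$.

## 6 Pseudolinearity

The level sets of a nonconstant pseudolinear function are flat (see [21] for the general theory). For sums of linear ratios, this leads to a rank condition valid for every $k$.

Call $h$ *reduced* if its denominators are pairwise nonproportional and none of its ratios is constant. Every nonconstant sum can be put in this form by merging ratios and absorbing constants. This may enlarge $H$, in which case the domains below are to be intersected with the original $H$.

**Theorem 6.1** *A reduced sum $h$ of $k$ linear ratios is pseudolinear on some open convex set if and only if $u_1,v_1,\dots,u_k,v_k$ span a two-dimensional space of affine functions.*

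*In this case $h=R(q)$, where $q=u_1/v_1$ and $R$ is a rational function of one variable. The maximal domains of pseudolinearity are the polyhedra $\{x\in H: q(x)\in I\}$, where $I$ ranges over the components of $\{t\in q(H):R'(t)\ne0\}$. There are at most $2k-1$ of them.*

*Proof* Regard the affine functions as linear forms on $\mathbb R^{n+1}$ and write $h=N/D$, with $D=\prod v_i$. Since $h$ is reduced, $N$ and $D$ are coprime and $h$ is nonconstant.

Let $h$ be pseudolinear on an open convex set $S$. A critical point would be both a minimum and a maximum on $S$, so there is none. Each level set in $S$ is then a smooth hypersurface and a convex set, hence an open piece of a hyperplane. Thus, for each $\gamma$ in the interval $h(S)$, the form $N-\gamma D$ has a linear factor $\ell_\gamma$. By coprimality no $\ell_\gamma$ divides $D$, and consequently these factors are pairwise nonproportional.

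Fix $\gamma_0$. On $\ker\ell_{\gamma_0}$ we have $N-\gamma D=(\gamma_0-\gamma)D$. So, for $\gamma\neq\gamma_0$, the restriction of $\ell_\gamma$ to this hyperplane is proportional to that of some $v_i$. Hence infinitely many $\ell_\gamma$ belong to one two-dimensional space $E=\operatorname{span}(\ell_{\gamma_0},v_i)$.

Let $w$ be a vector annihilated by $E$. The polynomial

$$D\,\partial_wN-N\,\partial_wD=D\,\partial_w(N-\gamma D)-(N-\gamma D)\,\partial_wD$$

is divisible by every $\ell_\gamma\in E$, so it vanishes identically. Therefore

$$0=\partial_wh=\sum_{j=1}^k\frac{u_j(w)\,v_j-v_j(w)\,u_j}{v_j^2}.$$

Clearing denominators, we see that $v_j^2$ divides the $j$-th numerator, which must then be zero. As $u_j$ and $v_j$ are independent, $u_j(w)=v_j(w)=0$. It follows that all the $u_j,v_j$ belong to $E$.

Conversely, suppose that they span a two-dimensional space. Then $u_1,v_1$ is a basis of it, and each ratio is a Möbius function of $q$. So $h=R(q)$, where $R$ has degree $k$ and $R'$ has at most $2k-2$ zeros.

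The function $q$ is pseudolinear and has no critical points on $H$. If $R'$ does not vanish on the interval $q(S)$, then $R$ is strictly monotone there and $h$ is pseudolinear on $S$. If $R'$ vanishes on $q(S)$, then $h$ has a critical point in $S$, which we have excluded. This gives the stated list. □

## 7 Examples

The first example shows that the number of maximal domains can already be infinite with three ratios.

**Example 7.1** On the positive quadrant consider

$$h(x_1,x_2)=\frac1{x_1}-\frac1{x_2}+x_2 .$$

There are no critical points, and the vector $(1+x_2^{-2},\ x_1^{-2})$ is orthogonal to the gradient. Condition (2.2) reads

$$x_1\ge\omega(x_2),\qquad\text{where }\ \omega(s)=\frac s{(1+s^2)^2}.$$

Since $\omega''(s)=-12s(1-s^2)/(1+s^2)^4$, the function $\omega$ is strictly concave on $(0,1)$.

For each $s\in(0,1)$, a small open half-disc centred at $(\omega(s),s)$ and bounded by the tangent line lies in $\Omega(h)$. Extend it to a maximal domain $S_s$. If $S_s=S_{s'}$ with $s\ne s'$, the closure of this domain would contain the midpoint of $(\omega(s),s)$ and $(\omega(s'),s')$. This is impossible, since $x_1<\omega(x_2)$ at that point. Thus $h$ has a continuum of maximal domains of pseudoconvexity.

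The second example shows that the additional variables in Theorem 2.1 are necessary.

**Example 7.2** Let $C$ be the convex hull of the open unit discs centred at $(0,0)$ and $(-1,0)$. By Theorem 2.1, $C\times Q_m$ is a maximal domain of a sum of linear ratios for some $m$. We claim that $m=0$ is impossible.

Suppose that $C$ is a maximal domain of a sum $h$ in two variables. Then $h$ is nonconstant, because $C$ is not a polyhedron. Let $\Gamma$ be the unit circle. Its open left half lies in $C$, and its right half lies on the boundary of $C$.

Only finitely many points of $\Gamma$ are critical for $h$. Otherwise, by the irreducibility of $\Gamma$, the whole left half would be critical and would consist of minimum points of $h$ on $C$. The set of minimum points is convex, so $h$ would be constant on an open set.

At noncritical points, (2.2) reads $\kappa\ge0$, where $\kappa=w^T(\nabla^2h)w$ and $w=(-\partial_2h,\partial_1h)$. If the rational function $\kappa$ is not identically zero, write $\kappa=(1-|x|^2)^e\kappa_1$, where $\kappa_1$ has finitely many zeros and poles on $\Gamma$. The exponent $e$ is even, because $\kappa\ge0$ on both sides of the left half of $\Gamma$.

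Since $\kappa\ge0$ on $C$, it follows in either case that all but finitely many points $a$ of the open right half of $\Gamma$ have a neighbourhood $V\subseteq\Omega(h)$. For small $\varepsilon>0$, the interior of the convex hull of $C$ and $(1+\varepsilon)a$ lies in $C\cup V$. This contradicts the maximality of $C$.
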